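# IV Regressions without Exclusion or Linearity: Optimal Rates When the First Stage Is Rougher than the Direct Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a regression with an endogenous regressor, no excluded instrument, and a nonparametric direct effect of the exogenous variables. The coefficient is identified when the first stage is rougher than the direct effect. We determine its minimax rate of estimation, including logarithmic factors. The rate has three regimes, set by the smoothness gap and by the dimension of the set where the first stage is rough. Not knowing the first stage costs nothing when the gap exceeds half that dimension, and costs a power of $n$ when the gap is smaller. We also construct one confidence interval that is valid for every first stage and has optimal length in all three regimes. In part of the third regime, every valid interval is polynomially longer than the estimation error.

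**Keywords:** endogeneity, included instrument, exclusion restriction, partially linear model, minimax rate, honest inference

## 1 Introduction

An instrument need not be excluded from the outcome equation if its direct effect can be told apart from its effect on the endogenous regressor. Gao and Wang (2023) separate the two by requiring a linear direct effect and a nonlinear first stage. Any curvature that the direct effect shares with the first stage is then attributed to the treatment.

This paper asks what can be learned when the direct effect is only known to be smooth. To illustrate, consider
$$Y_i=\gamma_0X_i+g_0(Z_i)+\epsilon_i,\qquad \mathbb E[\epsilon_i\mid Z_i]=0,\tag{1}$$
where $X_i$ is endogenous, $Z_i\in[0,1]^d$, and $g_0$ has $s$ derivatives. Write $\pi_0(z)=\mathbb E[X_i\mid Z_i=z]$. Then $\mathbb E[Y_i\mid Z_i]=\gamma_0\pi_0(Z_i)+g_0(Z_i)$, so any feature of $\pi_0$ too rough to belong to $g_0$ identifies $\gamma_0$. Jumps and kinks are familiar examples.

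The difficulty is statistical. The identifying variation lies at fine scales and unknown locations, and must be learned from the noisy, endogenous $X_i$. Suppose that at each scale $h$, the first stage departs from a polynomial by about $h^t$ on about $h^{-\kappa}$ cells. We prove that the optimal error is as follows.

| Regime | Smoothness gap | Minimax error $r_n$ |
|---|---|---|
| I | $s-t>\kappa/2$ | $n^{-(s-t)/(2s+d-\kappa)}$ |
| II | $\kappa-d/2<s-t\le\kappa/2$ | $(\log n/n)^{(s-t)/(2t+d)}$ |
| III | $s-t\le\kappa-d/2$ | $n^{-2(s-t)/(2s+2t+3d-2\kappa)}$ |

In Regime I, the informative cells can be found one at a time, and the rate is the same as with a known first stage. In Regime II, it is best to stop at the finest scale where they can still be found. In Regime III, it pays to pool cells that are individually undetectable.

We then find the optimal length of confidence intervals that remain valid for every first stage. A single interval attains it without knowing $(t,\kappa)$. It chooses among three instruments: the signs of the largest first-stage coefficients, the coefficients themselves, and their cubes.

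The closest work is on identification through a nonlinear first stage. Besides Gao and Wang (2023), see Escanciano, Jacho-Chávez and Lewbel (2016) and Tsyawo (2023). Guo, Zheng and Bühlmann (2022) approximate a nonlinear direct effect by a basis. They prove asymptotic normality when the approximation error is small and enough instrument strength remains. We determine the best possible trade-off between these two requirements, over all procedures.

A second literature uses a jump or kink in the first stage (Hahn, Todd and van der Klaauw, 2001; Card et al., 2015). Porter and Yu (2015) allow an unknown cutoff. Noack and Rothe (2024) develop bias-aware Anderson–Rubin sets, and our interval has the same form.

Relative roughness also drives identification under spatial confounding (Paciorek, 2010). Datta and Stein (2025) characterize consistent estimability for Gaussian fields. Huang (2026) obtains minimax rates in a spectral model with finitely many resolved scales. With an observed exogenous regressor, optimal inference follows from the theory of Donoho (1994) and Armstrong, Kolesár and Kwon (2020), and our benchmark, Theorem 1, is a calculation of that kind. To our knowledge, Theorems 2 and 3, where the first stage is unknown, are new.

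We borrow several tools. Split-sample instruments are due to Angrist and Krueger (1995), and the pooling in Regime III parallels many-instrument asymptotics (Mikusheva and Sun, 2022). Our cell statistics combine the bases of Alpert (1993) with determinant weighting (van der Vaart, 1965; Dereziński, Warmuth and Hsu, 2022). The lower bounds use cell-wise mixtures (Robins et al., 2009), lacunary wavelet series (Jaffard, 2000), and moment matching (Lepski, Nemirovski and Spokoiny, 1999).

Section 2 gives the model and the rates. Section 3 compares them with existing designs. Section 4 treats estimation and inference, and Section 5 concludes. Proofs are in the Appendix.

## 2 Endogenous Partially Linear Regression without Exclusion

### 2.1 Model and Identification

We observe $n$ i.i.d. copies of $(Y,X,Z)$ satisfying (1), with $X$ scalar. Fix $s>0$ and $M\ge2$. The Hölder norm $\|\cdot\|_{C^s}$ bounds the derivatives up to order $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of the highest ones.

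**Assumption 1 (Smooth Direct Effect).** $\mathbb E[\epsilon\mid Z]=0$ and $\|g_0\|_{C^s}\le M$.

**Assumption 2 (Regularity).** $|X|\le1$, $\mathbb E[\epsilon^2\mid Z]\le M$, and $Z$ has a density $f$ on $[0,1]^d$ with $1/M\le f\le M$.

Let $\mathcal P$ be the set of structures satisfying both assumptions. Endogeneity and heteroskedasticity are otherwise unrestricted, and $f$ need not be continuous.

If $(\gamma,g)$ and $(\gamma_0,g_0)$ generate the same data, then $(\gamma-\gamma_0)\pi_0=g_0-g$ almost everywhere. Hence $\gamma_0$ is identified whenever $\pi_0\notin C^s$.

To quantify this condition, let $m=\lceil s\rceil+d$. For dyadic $h=2^{-j}$, let $\mathcal Q_h$ be the overlapping cubes of side $h$ in $[0,1]^d$ with corners in $(h/2)\mathbb Z^d$. With $P$ ranging over polynomials of degree below $m$, define
$$\omega_p(\pi,h)=\Big(\sum_{Q\in\mathcal Q_h}\inf_P\|\pi-P\|_{L^p(Q)}^p\Big)^{1/p},$$
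with a maximum over $Q$ when $p=\infty$.

**Assumption 3 (Rough Relevance).** For all dyadic $h\le1/B$,
$$\omega_p(\pi_0,h)\le Bh^{t+(d-\kappa)/p}\quad(p=1,2,\infty),\qquad \omega_2(\pi_0,h)\ge B^{-1}h^{t+(d-\kappa)/2}.$$

Here $B\ge1$, $0<t<s$ and $0\le\kappa\le d$. We also allow $t=0$ when $\kappa<\min\{d,2s\}$, which falls in Regime I. Let $\mathcal P(t,\kappa)$ be the subset of $\mathcal P$ satisfying Assumption 3.

### 2.2 Discussion about Assumption 3

The exponent $t$ is the order of the singularities, and $\kappa$ measures how widespread they are. Their locations are unrestricted and may change with the scale.

**Example 1 (Jumps and Kinks).** A piecewise smooth first stage that jumps across a smooth hypersurface has $(t,\kappa)=(0,d-1)$. With scalar $Z$, finitely many kinks give $(t,\kappa)=(1,0)$.

**Example 2 (Roughness Everywhere).** A series of smooth wavelets with amplitude $h^t$ in every cell of every scale has $\kappa=d$. Keeping only $h^{-\kappa}$ terms at scale $h$ gives the intermediate cases; see Lemma 3.

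### 2.3 Optimal Rates

Fix $\alpha\in(0,1/2)$. The *minimax error* over a set of structures is the infimum of those $r$ for which some estimator satisfies $\mathbb P(|\hat\gamma-\gamma_0|>r)\le\alpha$ throughout the set. All statements are for large $n$, and constants may depend on $(s,t,\kappa,d,M,B,\alpha)$.

**Theorem 1 (Known First Stage).** *Fix any law of $(X,Z)$ that satisfies Assumptions 2 and 3. The minimax error over the structures in $\mathcal P$ with that law is of order*
$$r_n^*=n^{-(s-t)/(2s+d-\kappa)}.$$

The remaining upper bounds use one more condition. It holds automatically in Regime I, and also whenever $s\ge d/2$.

**Condition 1 (Design).** Either $s+t\ge\kappa/2$, or $f$ is known.

**Theorem 2 (Unknown First Stage).** *Suppose Condition 1 holds and $B\ge B_0(s,t,\kappa,d)$. The minimax error over $\mathcal P(t,\kappa)$ is of order $r_n=h_n^{s-t}$, where*
$$h_n=\begin{cases}n^{-1/(2s+d-\kappa)}&\text{in Regime I},\\ (\log n/n)^{1/(2t+d)}&\text{in Regime II},\\ n^{-2/(2s+2t+3d-2\kappa)}&\text{in Regime III}.\end{cases}$$
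*The lower bounds hold even if $Z$ is known to be uniform. In Regimes II and III they hold with binary $X$ and $Y$.*

Thus $r_n\asymp r_n^*$ if and only if $s-t>\kappa/2$, or $\kappa=d$ and $s-t=d/2$.

## 3 Discussion

### 3.1 Comparison: Linear Direct Effects

Let $\tilde\pi$ be the residual from projecting $\pi_0(Z)$ on $(1,Z)$. Under (1), the estimand of Gao and Wang (2023) is $\gamma_0+\mathbb E[\tilde\pi g_0]/\mathbb E[\tilde\pi^2]$. Linearity of $g_0$ removes the second term and gives the rate $n^{-1/2}$, with or without knowledge of $\pi_0$. When $g_0$ is only smooth, that knowledge can change the exponent.

### 3.2 Comparison: Discontinuity and Kink Designs

For a jump, Regime I gives the usual rate $n^{-s/(2s+1)}$. For a kink in a scalar $Z$, it gives $n^{-(s-1)/(2s+1)}$. These rates are attained without specifying the location, number or type of the singularities.

Theorem 1 applies to each individual first stage. The additional losses in Regimes II and III are worst cases over $\mathcal P(t,\kappa)$, and geometric information about the singular set could reduce them.

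## 4 Estimation and Inference

### 4.1 Discretization-Based Statistics

Let $V$ be the space of functions on $[0,1]^d$ that are polynomials of degree below $m$ on each of the $2^d$ half-size subcubes. Take a Lebesgue-orthonormal basis $\Phi=(\Phi_1,\dots,\Phi_D)'$ of $V$ whose first $D_0$ elements span the global polynomials. For $Q=z_Q+[0,h]^d$, put $\Phi_Q(z)=\Phi((z-z_Q)/h)\mathbb 1\{z\in Q\}$.

For a subsample of size $n_0=\lfloor n/5\rfloor$ and a variable $W$, define
$$\hat G_Q=\frac1{n_0h^d}\sum_i\Phi_Q(Z_i)\Phi_Q(Z_i)',$$
$$T_{Q,l}[W]=\frac{n_0^D\,(n_0-D)!}{n_0!}\Big[\operatorname{adj}(\hat G_Q)\frac1{n_0h^d}\sum_i\Phi_Q(Z_i)W_i\Big]_l .$$
This is a within-cell OLS coefficient multiplied by the Gram determinant. The determinant gives it exactly zero mean, for $l>D_0$, whenever $\mathbb E[W\mid Z]$ is a polynomial on $Q$, whatever $f$ is. This version is used at the scales $\mathcal H_n=\{\text{dyadic }h:nh^d\ge1\}$.

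If $f$ is known, use instead $T_{Q,l}[W]=(n_0h^d)^{-1}\sum_i\Phi_{Q,l}(Z_i)W_i/f(Z_i)$ and $\mathcal H_n=\{\text{dyadic }h:n^2h^d\ge1\}$.

Stack the coordinates $\lambda=(Q,l)$ with $Q\in\mathcal Q_h$ and $l>D_0$ into a vector $T_h[W]$ of length $k\asymp h^{-d}$. Suppressing $h$, write
$$\theta=\mathbb E\,T_h[X],\quad \beta=\mathbb E\,T_h[Y-\gamma_0X],\quad b=C_0h^s,\quad \nu=C_0(nh^d)^{-1/2}.$$

**Lemma 1.** *For a suitable $C_0(s,d,M)$, the following hold throughout $\mathcal P$ for $h\in\mathcal H_n$, and for all dyadic $h$ if $f$ is known.*

*(a) $\|\beta\|_\infty\le b$, and both $T_h[X]$ and $T_h[Y-\gamma_0X]$ have covariance matrix $\preceq\nu^2I$.*

*(b) If $nh^d\ge\log n$, then $\|T_h[X]-\theta\|_\infty\le\nu\sqrt{\log n}$ with probability at least $1-1/n$.*

**Lemma 2.** *There are $c_1,C_1>0$ such that, throughout $\mathcal P(t,\kappa)$:*

*(a) $\|\theta\|_\infty\le C_1h^t$ and $\|\theta\|_1\le C_1h^{t-\kappa}$ for $h\le1/B$.*

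*(b) For every $0<u\le c_1$ there is a dyadic $h\in[u,C_1u]$ at which at least $c_1h^{-\kappa}$ coordinates satisfy $|\theta_\lambda|\ge c_1h^t$.*

Call the scale in (b) *good*. Put $A_0=k$ and $A_q=\sum_\lambda\theta_\lambda^q$ for $q=2,4$. At a good scale, $A_q\asymp h^{qt-\kappa}$ for $q=2,4$.

### 4.2 An Optimal Confidence Interval

Split the data into five subsamples. Let $x^a$ and $y^a$ be $T_h[X]$ and $T_h[Y]$ computed on subsample $a$. With $\circ$ denoting the coordinatewise product, put
$$w_2=x^1,\quad w_4=x^1\circ x^2\circ x^3,\quad \hat A_q=\langle w_q,x^4\rangle,\quad \Theta_q=\sqrt k\,\nu^q\log^4n .$$
At each $h\in\mathcal H_n$, form the following candidate instruments $w$, with bias allowances $\Gamma$.

- **Sign instruments.** These require $nh^d\ge\log n$. Take any $N\ge1$ such that the $N$th largest $|x^1_\lambda|$ is at least $6\nu\sqrt{\log n}$. Let $w_\lambda=\operatorname{sign}(x^1_\lambda)$ on the $N$ largest coordinates and $0$ elsewhere, with $\Gamma=bN$.
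- **Linear instrument.** If $\hat A_2\ge\Theta_2$, take $w=w_2$ and $\Gamma=3b(k\hat A_2)^{1/2}$.
- **Cubic instrument.** If $\hat A_2\ge\Theta_2$ and $\hat A_4\ge\Theta_4$, take $w=w_4$ and $\Gamma=3b(\hat A_2\hat A_4)^{1/2}$.

Among candidates with $\langle w,x^4\rangle>0$, choose one that minimizes the *score* $(\Gamma+\nu\|w\|_2)/\langle w,x^4\rangle$. Report
$$CI_n=\Big\{\gamma:\ |\langle w,y^5-\gamma x^5\rangle|\le\Gamma+\sqrt{2/\alpha}\;\nu\|w\|_2\Big\},$$
or $\mathbb R$ if there is no candidate.

Call an interval *honest* if it covers $\gamma_0$ with probability at least $1-\alpha$ throughout $\mathcal P$. Let $\ell_n=r_n$ in Regimes I and II. In Regime III, let $\ell_n=\min\{\ell_n^{\rm lin},\ell_n^{\rm cub}\}$, where
$$\ell_n^{\rm lin}=n^{-\frac{2(s-t)-(d-\kappa)}{2s+2t+2d-\kappa}},\qquad \ell_n^{\rm cub}=n^{-\frac{4(s-t)}{2s+6t+5d-2\kappa}}.$$

**Theorem 3 (Optimal Honest Inference).** *Let $\alpha<1/4$.*

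*(a) $CI_n$, which does not depend on $(t,\kappa,B)$, is honest for all large $n$.*

*(b) Under Condition 1, its length is at most $C\ell_n$ with probability at least $1-\alpha$ throughout $\mathcal P(t,\kappa)$.*

*(c) If $B\ge B_0$, every honest interval has length at least $c\ell_n$ with probability greater than $\alpha$ at some structure in $\mathcal P(t,\kappa)$.*

Comparing exponents shows that $\ell_n=r_n$ unless $\kappa<d$ and $s-t<\kappa-d/2$. In that case $\ell_n/r_n$ grows polynomially. The reason is that a faint, widespread component of $\pi_0$ cannot be ruled out, and $g_0$ may be correlated with it. Cubing suppresses such a component.

For example, take $(d,\kappa,s,t)=(5,4,2,1)$. The error is $n^{-1/5}$ with a known first stage and $n^{-2/13}$ with an unknown one. The shortest honest interval has length of order $n^{-4/27}$, attained by the cubic instrument.

### 4.3 Point Estimation

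In Regimes I and II, the midpoint of $CI_n$, built with $\alpha/2$ in place of $\alpha$, attains $r_n$. In Regime III, stack the vectors over the dyadic $h\in[h_n,C_1h_n]$ and use
$$\hat\gamma=\langle x^1,y^2\rangle/\langle x^1,x^2\rangle.\tag{2}$$

## 5 Conclusion

A linear direct effect can be replaced by a smooth one, provided the first stage is rougher. We have found the resulting optimal rates for estimation and for honest inference, and the exact range in which learning the first stage is free.

The procedures take $s$ and $M$ as given, and their constants are conservative. When $f$ is unknown and $s+t<\kappa/2$, our lower bounds remain valid, but we do not claim that they are attained.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $W$ be $X$ or $Y-\gamma_0X$, so that $\mathbb E[W^2\mid Z]\le M^2+M$. First suppose $f$ is unknown.

*Mean.* Let $\Psi_i$ be $\Phi_Q(Z_i)$ with its $l$th entry replaced by $W_i$. By Cramer's rule, the bracket defining $T_{Q,l}$ equals $\det\{(n_0h^d)^{-1}\sum_i\Phi_Q(Z_i)\Psi_i'\}$. Expand this by multilinearity in the columns. Terms with a repeated index vanish, so $T_{Q,l}$ is the U-statistic with kernel
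$$h^{-dD}\det[\Phi_Q(Z_1),\dots,\Phi_Q(Z_D)]\prod_{j=1}^D\Psi_{j,j}.$$
Let $G_Q=\mathbb E\hat G_Q$ and $\phi=\mathbb E[W\mid Z=\cdot\,]$. By multilinearity again, $\mathbb E T_{Q,l}$ is $\det G_Q$ times the $l$th coefficient of the $L^2(f)$ projection of $\phi$ on $\Phi_Q$.

The eigenvalues of $G_Q$ lie in $[1/M,M]$. For $l>D_0$, the coefficient vanishes when $\phi$ is a polynomial. Hence
$$|\mathbb E T_{Q,l}[W]|\lesssim\inf_P h^{-d}\int_Q|\phi-P|.\tag{3}$$
Taylor's theorem with $\phi=g_0$ gives $\|\beta\|_\infty\lesssim h^s$.

*Covariance.* Symmetrize the kernel and integrate out all but $j$ arguments. The result is bounded by
$$Ch^{-dj}\,\mathbb 1\{Z_1,\dots,Z_j\in Q\}\Big(1+\sum_{i\le j}|W_i|\Big).$$
Almost every point lies in at most $2^d$ cubes. So for fixed $w$, the corresponding kernel of $\langle w,T_h[W]\rangle$ has second moment at most $C\|w\|_2^2h^{-dj}$. Hoeffding's variance formula for U-statistics gives
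$$\operatorname{Var}\langle w,T_h[W]\rangle\lesssim\|w\|_2^2\sum_{j=1}^D(nh^d)^{-j}\lesssim\frac{\|w\|_2^2}{nh^d}.$$

*Part (b).* The entries of $\hat G_Q$ and of $(n_0h^d)^{-1}\sum_i\Phi_Q(Z_i)X_i$ are averages of variables whose size and variance are $O(h^{-d})$. There are $O(n)$ entries. By Bernstein's inequality, all lie within $C(\log n/(nh^d))^{1/2}$ of their means with probability at least $1-1/n$. The determinant is Lipschitz on bounded sets and the prefactor is $1+O(1/n)$, which proves (b).

If $f$ is known, $T_{Q,l}$ is a sample mean whose expectation is the Lebesgue projection coefficient. The same arguments apply with only the term $j=1$, so $nh^d\ge1$ is not needed. ∎

### A.2 Proof of Lemma 2

Part (a) follows from (3) and Assumption 3.

For (b), let $\mathrm{res}_Q=\inf_P\int_Q(\pi_0-P)^2f$, with $f$ replaced by $1$ in the known-density version. Sum over the $2^d$ children $Q'$ of $Q$. By Pythagoras, $\mathrm{res}_Q-\sum_{Q'}\mathrm{res}_{Q'}$ is the squared distance from the projection of $\pi_0$ on $\Phi_Q$ to the polynomials. It is therefore at most $Ch^d\sum_{l>D_0}\theta_{Q,l}^2$.

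Iterate $r$ times and sum over $Q\in\mathcal Q_v$. Each small cube descends from at most $2^d$ such $Q$, so
$$M^{-1}\omega_2(\pi_0,v)^2\le C\sum_{i<r}(2^{-i}v)^dA_2(2^{-i}v)+2^dM\,\omega_2(\pi_0,2^{-r}v)^2 .$$
Since $2t+d-\kappa>0$, a fixed large $r$ makes the last term at most half the left side. Take $v\in[2^ru,2^{r+1}u)$. Then some $h=2^{-i}v$ has $A_2\ge ch^{2t-\kappa}$.

By (a), coordinates smaller than $c_1h^t$ contribute at most $c_1C_1h^{2t-\kappa}$ to $A_2$. This is less than $A_2/2$ for small $c_1$. Every other coordinate contributes at most $C_1^2h^{2t}$, so there are at least a constant times $h^{-\kappa}$ of them. ∎

### A.3 Proof of Theorem 1

Take a good scale $h\asymp n^{-1/(2s+d-\kappa)}$.

*Upper bound.* Both $f$ and $\theta$ are known. By Lemmas 1 and 2, the estimator $\langle\theta,y^1\rangle/\langle\theta,x^1\rangle$ has error
$$O_p\big(b\|\theta\|_1/A_2+\nu/A_2^{1/2}\big)=O_p\big(h^{s-t}+(nh^{2t+d-\kappa})^{-1/2}\big)=O_p(h^{s-t}).$$

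*Lower bound.* For dyadic $v$, take a smooth partition of unity $(\chi_Q)_{Q\in\mathcal Q_v}$ on $[0,1]^d$, with $\chi_Q$ supported in $Q$ and $j$th derivatives $O(v^{-j})$. Let $P_Q$ be the $L^2(Q)$ projection of $\pi_0$ on the polynomials, and put $\pi_v=\sum_Q\chi_QP_Q$. By Jensen's inequality, $\|\pi_0-\pi_v\|_{L^2}\le\omega_2(\pi_0,v)$.

The projection is bounded on $L^\infty(Q)$, so $|\pi_0-P_Q|\lesssim v^t$ on $Q$. If $Q\in\mathcal Q_v$ and $Q'\in\mathcal Q_{2v}$ overlap, they share a cube of side $v/2$, on which $|P_Q-P_{Q'}|\lesssim v^t$. Hence
$$\pi_v-\pi_{2v}=\sum_{Q,Q'}\chi_Q\chi_{Q'}(P_Q-P_{Q'})$$
has $j$th derivatives $O(v^{t-j})$. Summing over scales gives $\|\pi_h\|_{C^s}\lesssim h^{t-s}$.

Let $\delta=ch^{s-t}$, and let $\varepsilon\sim N(0,1)$ be independent of $(X,Z)$. Compare $Y=\varepsilon$ with $Y=\delta(\pi_0-\pi_h)(Z)+\varepsilon$. For small $c$, both lie in $\mathcal P$, with $(\gamma_0,g_0)=(0,0)$ and $(\delta,-\delta\pi_h)$ respectively.

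The Kullback–Leibler divergence between the two samples is at most $Cc^2nh^{2s+d-\kappa}\lesssim c^2$. For small $c$, their total variation distance is below $1-2\alpha$. No estimator can then be within $\delta/3$ of $\gamma_0$ with probability $1-\alpha$ under both. ∎

### A.4 Proof of Theorem 3(a) and (b)

*A high-probability event.* Lemma 1 gives $\mathbb E[x^a(x^a)']\preceq\theta\theta'+\nu^2I$. By independence and the Schur product theorem, for any fixed vector $\varsigma$,
$$\operatorname{Var}\langle\varsigma,x^1\circ\dots\circ x^j\rangle\le\sum_\lambda\varsigma_\lambda^2\big[(\theta_\lambda^2+\nu^2)^j-\theta_\lambda^{2j}\big].\tag{4}$$
For $q\in\{2,4\}$ and $a\in\{4,5\}$, use $\|\theta\|_{2q-2}\le\|\theta\|_q$ to obtain
$$\operatorname{Var}\langle w_q,x^a\rangle\lesssim\nu^2A_q^{2-2/q}+k\nu^{2q}\lesssim(A_q+\Theta_q)^2/\log^2n .$$
There are $O(\log n)$ scales. By Chebyshev's inequality and Lemma 1(b), there is an event $\mathcal E$ of probability $1-O(1/\log n)$, uniformly over $\mathcal P$, on which the following hold at every scale:

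1. $\|x^a-\theta\|_\infty\le\nu\sqrt{\log n}$ for all $a$, if $nh^d\ge\log n$.
2. $|\langle w_q,x^a\rangle-A_q|\le(A_q+\Theta_q)/4$ for $q=2,4$ and $a=4,5$.
3. Each $\langle w_q,\beta\rangle$ is within $\log n$ standard deviations of its mean.

*Coverage.* We claim that on $\mathcal E$, every candidate satisfies
$$|\langle w,\beta\rangle|\le\Gamma,\qquad\langle w,x^5\rangle\ge\langle w,x^4\rangle/5>0.\tag{5}$$
For a sign instrument, the first inequality follows from Lemma 1(a). For the second, item 1 gives $\langle w,x^4\rangle\ge4N\nu\sqrt{\log n}$ and $|\langle w,x^4-x^5\rangle|\le2N\nu\sqrt{\log n}$.

For $w_q$, item 2 and $\hat A_q\ge\Theta_q$ give $\frac35\hat A_q\le A_q\le\frac53\hat A_q$, and then $\langle w_q,x^5\rangle\ge\hat A_q/5$. Put $\hat A_0=k$. By Cauchy–Schwarz, the mean of $\langle w_q,\beta\rangle$ has size at most
$$b\sum_\lambda|\theta_\lambda|^{q-1}\le b(A_{q-2}A_q)^{1/2}\le2b(\hat A_{q-2}\hat A_q)^{1/2}.$$
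By (4), its variance is at most $b^2k\nu^2$ for $q=2$, and at most $6b^2(\nu^2A_4+k\nu^6)$ for $q=4$. The thresholds make both $O(b^2\hat A_{q-2}\hat A_q/\log^4n)$. Item 3 now completes (5).

The selected candidate is independent of subsample 5. By Lemma 1(a) and Chebyshev's inequality,
$$\mathbb P\big(|\langle w,y^5-\gamma_0x^5-\beta\rangle|>\sqrt{2/\alpha}\,\nu\|w\|_2\big)\le\alpha/2 .$$
With (5), this proves (a).

*Length.* On $\mathcal E$, (5) bounds the length by $10\sqrt{2/\alpha}$ times the smallest score. It remains to exhibit one candidate with score $O(\ell_n)$. Condition 1 places every scale used below in $\mathcal H_n$.

In Regimes I and II, take a good scale from Lemma 2 with $u=C'h_n$. For large $C'$, we have $c_1h^t\ge7\nu\sqrt{\log n}$ and $nh^d\ge\log n$. The sign instrument with $N=\lceil c_1h^{-\kappa}\rceil$ is then a candidate, and $\langle w,x^4\rangle\ge Nc_1h^t/2$. Its score is
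$$O\big(h^{s-t}+(nh^{2t+d-\kappa})^{-1/2}\big)=O(h^{s-t}),$$
because $nh^{2s+d-\kappa}\ge1$ in both regimes.

In Regime III, put
$$h_{\rm lin}=n^{-2/(2s+2t+2d-\kappa)},\qquad h_{\rm cub}=n^{-4/(2s+6t+5d-2\kappa)}.$$
If $\ell_n=\ell_n^{\rm lin}$, take $q=2$ and a good $h\asymp h_{\rm lin}$. Otherwise take $q=4$ and a good $h\asymp h_{\rm cub}$. In each case, substitution gives
$$b(A_{q-2}/A_q)^{1/2}\asymp\ell_n,\qquad\sqrt k\,\nu^q/A_q\asymp\ell_n.\tag{6}$$

For $q=2$, we have $A_2/(k\nu^2)\asymp h^{d-\kappa/2-(s-t)}\le1$. For $q=4$, we have $nh^{2t+d}\lesssim1$, so $\|\theta\|_\infty\lesssim\nu$ and hence $\Theta_2/A_2\lesssim\Theta_4/A_4$.

Since $\ell_n\log^4n\to0$, it follows that on $\mathcal E$ the instrument $w_q$ is a candidate, and the $\hat A$'s it uses are of the order of the corresponding $A$'s. Moreover,
$$\mathbb E\|w_q\|_2^2\le\sum_\lambda(\theta_\lambda^2+\nu^2)^{q-1}\lesssim k\nu^{2q-2}.$$
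Markov's inequality and (6) show that the score is at most $C\ell_n$ with probability at least $1-\alpha$. ∎

### A.5 Notation and Lemmas for the Lower Bounds

This subsection concerns Regimes II and III, so $t>0$ and $\kappa>0$.

There is a compactly supported orthonormal $C^m$ wavelet on $\mathbb R$ with $m$ vanishing moments (Daubechies, 1992). Translate it by an integer and compress it by a power of two so that its support lies in $[0,1]$. Let $\psi$ be its $d$-fold tensor product, scaled so that $\|\psi\|_\infty\sum_{j\ge0}2^{-jt}\le1/8$.

For a dyadic cube $R=z_R+[0,v_R]^d$, put $\psi_R(z)=\psi((z-z_R)/v_R)$. These functions are mutually orthogonal and orthogonal to polynomials of degree below $m$. Those of a given side $v$ have disjoint supports, so
$$\Big\|\sum_{v_R=v}\xi_R\psi_R\Big\|_{C^s}\lesssim v^{-s}\max_R|\xi_R|.\tag{7}$$

**Lemma 3.** *Let $|\xi_R|\le1$. Suppose that at each side $v$, at most $2v^{-\kappa}$ of the $\xi_R$ are nonzero and $\sum_{v_R=v}\xi_R^2\ge v^{-\kappa}/6$. Then $\pi=\sum_Rv_R^t\xi_R\psi_R$ satisfies Assumption 3 for all $B\ge B_0(s,t,\kappa,d)$.*

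*Proof.* The map $\omega_p(\cdot,h)$ is a seminorm. The terms of side $v\le h$ contribute $O(v^{t+(d-\kappa)/p})$, by taking $P=0$. The terms of side $v>h$ contribute $O((h/v)^mv^{t+(d-\kappa)/p})$, by Taylor's theorem. Since $0<t+(d-\kappa)/p<m$, summing gives the upper bounds. For $v_R=h$, orthogonality gives $\inf_P\int_R(\pi-P)^2\ge h^{2t+d}\xi_R^2\|\psi\|_{L^2}^2$. Summing over $R$ gives the lower bound. ∎

Fix a dyadic cutoff $h$. At each side $v>h$, set $\lceil v^{-\kappa}\rceil$ of the $\xi_R$ equal to one and the rest to zero, and call the resulting finite sum $\bar\pi$. By (7), $\|\bar\pi\|_{C^s}\lesssim h^{t-s}$. Define
$$\pi_+=\sum_{v_R\le h}v_R^t\xi_R\psi_R,\qquad\mu=\sum_{v_R\le h}v_R^t\zeta_R\psi_R,\qquad\pi=\bar\pi+\pi_+ .$$
Let $Z$ be uniform, and for $x,y\in\{-1,1\}$ let
$$\mathbb P(X=x,Y=y\mid Z=z)=\tfrac14\{1+x\pi(z)+y\mu(z)\}.$$
Then $\mathbb E[X\mid Z]=\pi$ and $\mathbb E[Y\mid Z]=\mu$. For small $\gamma_0$, this is a structure in $\mathcal P$ with $g_0=\mu-\gamma_0\pi$, provided $\|g_0\|_{C^s}\le M$.

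We use two priors, indexed by $a=0,1$. Under each, the pairs $(\xi_R,\zeta_R)\in[-1,1]^2$ with $v_R\le h$ are independent. Each pair is symmetric under a joint sign change, and its law depends only on $v_R$. For a pair of side $v$, put
$$\Delta_v(i,j)=\mathbb E_1\xi^i\zeta^j-\mathbb E_0\xi^i\zeta^j,\qquad\rho_v=nv^{2t+d}.$$

**Lemma 4.** *The total variation distance between the two mixture laws of the sample is at most $\sqrt{\mathcal K}+O(1/n)$, where*
$$\mathcal K=e^{C\rho_h}\sum_{v\le h}v^{-d}\sum_{i+j\ge1}\frac{\rho_v^{\,i+j}}{i!\,j!}\Delta_v(i,j)^2 .$$

*Proof.* A Poisson sample size with mean $2n$ is at least $n$ with probability $1-O(1/n)$, so we may use such a sample. The dyadic cells of side $h$ are then independent under each mixture. By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, it suffices to bound the sum of the cell-wise $\chi^2$ divergences by $\mathcal K$.

Fix a cell $Q$, and let $J$ be its number of observations. Relative to the reference law $(\pi,\mu)=(\bar\pi,0)$, the likelihood ratio is $\prod_{i\le J}(1+U_i)$, where
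$$U_i=\frac{X_i\pi_+(Z_i)+Y_i\mu(Z_i)}{1+X_i\bar\pi(Z_i)},\qquad|U_i|\le\bar U:=h^t/2 .$$
Let $L_a$ be its average under prior $a$. Jensen's inequality and symmetry give
$$L_0\ge\exp\Big\{\tfrac12\sum_i\mathbb E_0\log(1-U_i^2)\Big\}\ge(1+\bar U^2)^{-J}.$$

A Poisson process with intensity $\Pi$ satisfies $\mathbb E\prod_iF_i=\exp\int(F-1)\,d\Pi$. Let $\Lambda$ be the difference of the two priors, and let primes denote a second copy of the parameters. Then
$$\chi^2_Q\le\mathbb E_{\rm ref}\big[(1+\bar U^2)^J(L_1-L_0)^2\big]=e^{2nh^d\bar U^2}\iint\exp\Big\{\int_Q(\pi_+\pi_+'+\mu\mu')\,\varpi\Big\}\,d\Lambda\,d\Lambda',$$
where $\varpi=2n(1+\bar U^2)/(1-\bar\pi^2)\le3n$.

Expand the exponential. Its $q$th term contributes
$$\frac1{q!}\int_{Q^q}\Big\|\int\bigotimes_{i=1}^q(\pi_+,\mu)(z_i)\,d\Lambda\Big\|^2\prod_i\varpi(z_i)\,dz,$$
so replacing $\varpi$ by $3n$ can only increase the bound. After this replacement, orthogonality turns the exponent into $\sum_{R\subset Q}\tau_R(\xi_R\xi_R'+\zeta_R\zeta_R')$, with $\tau_R=3\|\psi\|_{L^2}^2\rho_{v_R}\le\rho_{v_R}$.

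Define vectors in $\ell^2$ by
$$F_R^a=\Big(\big(\tau_R^{i+j}/(i!\,j!)\big)^{1/2}\,\mathbb E_a\xi_R^i\zeta_R^j\Big)_{i+j\ge1},$$
so that $\|F_R^a\|^2\le e^{2\tau_R}-1$. Under priors $a$ and $a'$, the exponential has mean $\prod_R(1+\langle F_R^a,F_R^{a'}\rangle)$. The double integral is therefore a sum over finite sets $S$ of subcubes of $Q$:
$$\sum_S\Big\|\bigotimes_{R\in S}F_R^1-\bigotimes_{R\in S}F_R^0\Big\|^2\le\sum_R\|F_R^1-F_R^0\|^2\prod_{R'}\big(1+2(e^{2\tau_{R'}}-1)\big).$$
The inequality uses telescoping, Cauchy–Schwarz, and $|S|\le2^{|S|-1}$. The product is at most $\exp(4\sum_{R'\subset Q}\tau_{R'})\le e^{C\rho_h}$, because $t>0$. Summing over $Q$ completes the proof. ∎

Fix a small $\delta>0$ and put $p_v=v^{d-\kappa}$. The *plain priors* at side $v$ are as follows. Under both, $\xi$ is uniform on $[-1,1]$ with probability $p_v$ and is zero otherwise. Under prior 0, $\zeta=0$. Under prior 1, $\zeta=\delta\xi$.

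First moments vanish, and $|\Delta_v(i,j)|\le\delta p_v$. So plain priors at all sides $v\le v_0$, where $v_0\le h$, contribute to $\mathcal K$ at most
$$Ce^{C\rho_h}\delta^2n^2v_0^{\,4t+3d-2\kappa}.\tag{8}$$
When the $\xi_R$ have this law, Chebyshev's inequality shows that the hypotheses of Lemma 3 fail with probability $O(\sum_{v\le h}v^\kappa)=O(h^\kappa)$.

### A.6 Proof of Theorem 2

*Upper bounds.* In Regimes I and II, these follow from Theorem 3(a) and (b), applied with $\alpha/2$.

In Regime III, consider (2). Boundedly many scales are stacked and one of them is good, so Lemmas 1 and 2 apply up to constants. Since $nh_n^{2t+d}\le1$, we have $\|\theta\|_\infty,\|\beta\|_\infty\lesssim\nu$. Thus $\langle x^1,y^2-\gamma_0x^2\rangle$ and $\langle x^1,x^2\rangle$ both have variance $O(k\nu^4)=O(h_n^{2(s+t-\kappa)})$.

The first has mean of size at most $b\|\theta\|_1\lesssim h_n^{s+t-\kappa}$. The second has mean $A_2\asymp h_n^{2t-\kappa}$. Chebyshev's inequality gives $\hat\gamma-\gamma_0=O_p(h_n^{s-t})$ uniformly.

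*Lower bounds.* Regime I follows from Theorem 1. The class is nonempty by Lemma 3, whose proof does not use $\kappa>0$. When $t=0$, the same proof applies if the cubes with $\xi_R\ne0$ are chosen pairwise disjoint and of side below a small constant. This keeps $\pi$ bounded, and is possible because $\sum_vv^{d-\kappa}<\infty$.

In Regimes II and III, use plain priors at all sides $v\le h$, with $\delta=ch^{s-t}$. Under prior 0, take $(\gamma_0,g_0)=(0,0)$. Under prior 1, take $(\gamma_0,g_0)=(\delta,-\delta\bar\pi)$. For small $c$, both priors put mass $1-o(1)$ on $\mathcal P(t,\kappa)$. By (8),
$$\mathcal K\lesssim c^2e^{C\rho_h}\rho_h^2\,h^{2(s-t)+d-2\kappa}.$$

In Regime III, take $h\asymp h_n$. Then $\rho_h\lesssim1$ and $\mathcal K\lesssim c^2$.

In Regime II, the exponent of $h$ is positive. Take the largest dyadic $h$ with $\rho_h\le c'\log n$, so that $h\asymp h_n$. Then $\mathcal K\to0$ if $c'$ is small.

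In both cases, Lemma 4 makes the total variation distance as small as we wish, while the two values of $\gamma_0$ differ by $\delta\asymp r_n$. ∎

### A.7 Proof of Theorem 3(c)

Suppose an honest interval has length at most $\ell$ with probability $1-\alpha$. Its midpoint then has error at most $\ell$ with probability $1-2\alpha$. So the lower bound of Theorem 2 proves the claim whenever $\ell_n=r_n$.

It remains to treat $\kappa<d$ and $s-t<\kappa-d/2$. Let $\delta=c\ell_n$, choose a dyadic $h$ with $h^{s-t}\asymp\ell_n$, and define $h_*$ by
$$\ell_n\,n\,h_*^{2t+3d/2-\kappa}=1 .$$
Since $\ell_n\le\ell_n^{\rm lin}$, we have $h_*\ge h_{\rm lin}$. Since $\ell_n\le\ell_n^{\rm cub}$, we have $h\lesssim h_{\rm cub}$, so $\rho_h^2\lesssim h_{\rm cub}^{\kappa-d/2-(s-t)}$ is polynomially small. Fix an even $K\ge4$ such that $h^{-d}\rho_h^K\to0$.

*The priors.* At sides $v\le\min\{h,h_*\}$, use the plain priors. By (8), they contribute $O(c^2)$ to $\mathcal K$.

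At sides $h_*<v\le h$, write $p=p_v$, which is below $1/2$ for large $n$, and let $\eta=c_K\sqrt p$. Let $\varphi-\frac12$ be the polynomial of degree at most $K$ with
$$\int_{-1}^1x^i\big(\varphi(x)-\tfrac12\big)dx=\begin{cases}-(1-p)\eta^i/p,&i=2,4,\dots,K,\\0,&i=0\text{ or }i<K\text{ odd}.\end{cases}$$
These moments have size at most $c_K^2$. So for a small constant $c_K$, the function $\varphi$ is a symmetric probability density on $[-1,1]$. Let $m_2$ be its second moment.

Under prior 1, with probability $p$ draw $\xi$ from $\varphi$ and set $\zeta=\delta\xi$. Otherwise, with a fair random sign, set
$$(\xi,\zeta)=\pm\Big(\eta,\ -\frac{\delta p\,m_2}{(1-p)\eta}\Big).$$
Then $\mathbb E_1\xi\zeta=0$ and $\sigma^2:=\mathbb E_1\zeta^2\lesssim\delta^2p$.

Under prior 0, let $\xi$ have its plain law, and let $\zeta=\pm\sigma$ independently.

*The mixtures are close.* By construction, all moments of total order at most three agree, and so do the moments of $\xi$ up to order $K$. Every remaining moment that involves $\zeta$ is $O(\delta p)$ under both priors. These sides therefore contribute to $\mathcal K$ at most
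$$C\sum_{v\le h}v^{-d}\big(\delta^2p_v^2\rho_v^4+\rho_v^K\big)\lesssim c^2n^4h^{2s+6t+5d-2\kappa}+h^{-d}\rho_h^K\lesssim c^2+o(1).$$

*Both priors are supported in $\mathcal P$.* Take $\gamma_0=0$ under prior 0 and $\gamma_0=\delta$ under prior 1. Then $\zeta_R-\gamma_0\xi_R$ is zero at the plain sides and $O(\delta\sqrt{p_v})$ at the others. By (7),
$$\|g_0\|_{C^s}\lesssim\delta h^{t-s}+\delta\sum_{h_*<v\le h}v^{t-s+(d-\kappa)/2}.$$
The first term is $O(c)$. If $s-t>(d-\kappa)/2$, the second is $O(\delta/\ell_n^{\rm lin})=O(c)$, because $h_*\ge h_{\rm lin}$. Otherwise it is $O(\delta\log n)=o(1)$. So $\|g_0\|_{C^s}\le M$ for small $c$. By Lemma 3, prior 0 also puts mass $1-o(1)$ on $\mathcal P(t,\kappa)$.

*Conclusion.* An honest interval contains $0$ with probability at least $1-\alpha$ under mixture 0. It contains $\delta$ with probability at least $1-\alpha$ under mixture 1. By Lemma 4, under mixture 0 it contains both with probability at least $1-2\alpha-O(c)-o(1)$.

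For small $c$, this exceeds $\alpha$ by a fixed margin. Hence at some structure in $\mathcal P(t,\kappa)$, the length is at least $c\ell_n$ with probability greater than $\alpha$. ∎
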